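# Every Value in (0, 1/6] Is the Critical Asymmetry for Ising Reconstruction on Some Galton–Watson Tree

Claude

*Autonomous unpublished manuscript*

**Keywords:** Asymmetric binary channel; Kesten–Stigum bound; Galton–Watson trees; heavy tails

**Abstract**

Liu and Ning showed that on regular trees the Kesten–Stigum bound is not tight for binary channels whose stationary distribution satisfies $\pi_1\pi_2<1/6$. We determine how far this extends to Galton–Watson trees under a moment assumption. The answer is an explicit increasing homeomorphism $\gamma\mapsto v_\gamma$ from $(1,2]$ onto $(0,1/6]$. If the offspring law has all moments of order below $\gamma$, the bound is not tight for $\pi_1\pi_2<v_\gamma$. Conversely, for every $\gamma$ and every mean $d>1$, we construct such a law for which the bound is tight if and only if $\pi_1\pi_2\ge v_\gamma$.

For Poisson–Pareto offspring of index $\gamma\in[3/2,2)$ and large mean, the same criterion is exact. For index $\gamma\in(1,3/2)$ and large mean it is exact for ferromagnetic channels, while antiferromagnetic channels beat the bound in a window above $v_\gamma$ whose width has order $d^{-(2-\gamma)/(6-4\gamma)}$.

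## I. Introduction

### I.1. Basic definitions

Let $\mathbb T$ be a Galton–Watson tree with root $\rho$, whose offspring variable $K$ has mean $d\in(1,\infty)$. Fix $\pi_1\ge\pi_2>0$ with $\pi_1+\pi_2=1$. The root receives a spin $\sigma_\rho\in\{1,2\}$ with law $(\pi_1,\pi_2)$. Spins then pass independently along the edges through the channel
$$M_{ij}=\theta\,\mathbf 1\{i=j\}+(1-\theta)\pi_j,\qquad -\pi_2/\pi_1\le\theta<1 .$$
Only $\theta$ in this range are considered. The channel is ferromagnetic if $\theta>0$ and antiferromagnetic if $\theta<0$. We measure its asymmetry by
$$v=\pi_1\pi_2\in(0,1/4],$$
so small $v$ means strong asymmetry. In the notation of [10], $4v=1-\Delta^2/(1-\theta)^2$. The letter $\pi$ without a subscript is the usual constant.

Write $\sigma(n)$ for the spins of generation $n$, and $\sigma^i(n)$ for their law given $\mathbb T$ and $\sigma_\rho=i$.

**Definition 1.** The reconstruction problem is *solvable* if $\limsup_n\mathbf E\,d_{TV}(\sigma^1(n),\sigma^2(n))>0$. Otherwise there is *non-reconstruction*. The Kesten–Stigum bound is *tight* at $v$ if there is non-reconstruction for every $\theta$ with $d\theta^2<1$.

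### I.2. Background

The problem is solvable when $d\theta^2>1$ [8], and for the symmetric binary channel this condition is also necessary [1, 4]. Mossel [12] showed that strongly asymmetric channels beat the bound. Borgs, Chayes, Mossel and Roch [2] showed that nearly symmetric ones do not.

Adapting Sly's method for the Potts model [16], Liu and Ning [10, 11] located the change of behaviour on regular trees. The bound is not tight for $v<1/6$, and it is tight for $v>1/6$ once $d>D(v)$. Caltagirone, Lelarge and Miolane [3] had found the same constant for Poisson trees as $d\to\infty$, subject to a conjecture on a Gaussian integral. Ricci-Tersenghi, Semerjian and Zdeborová [15] predicted from a moment expansion that the critical asymmetry does not depend on the degree distribution.

These expansions need $\mathbf EK^2<\infty$. The exact Potts thresholds on random trees in [13, 14] likewise concern offspring laws with exponential moments. In contrast, a random graph with degree exponent between $3$ and $4$ looks locally like a tree whose offspring law has finite mean and infinite variance.

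For the ordering transition of the ferromagnetic Potts model, such tails are known to be able to turn a first-order transition into a continuous one. See [6, 9] for mean-field theory and [5] for the annealed model. We borrow from these works the idea of replacing a Taylor coefficient by an integral against a power law. In reconstruction the unknown is a distribution rather than a number, so both the integrand and the error of the scalar approximation have to be controlled at all scales.

### I.3. Main results

We first define the critical curve.

**Proposition I.1.** *For $1<\gamma<2$, the equation*
$$\int_0^\infty(1+4k^2)^\gamma\,\frac{\cos kh}{\cosh \pi k}\,dk=0$$
*has exactly one solution $h_\gamma\ge0$. Put $v_\gamma=1/(4\cosh^2(h_\gamma/2))$ and $v_2=1/6$. Then $\gamma\mapsto v_\gamma$ is an increasing homeomorphism from $(1,2]$ onto $(0,1/6]$.*

For orientation, numerical integration gives $v_{3/2}\approx0.10$. The first theorem holds without any regularity assumption on the tail.

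**Theorem I.2.** *Let $1<\gamma\le2$, and suppose that $\mathbf EK^{\gamma'}<\infty$ for all $1\le\gamma'<\gamma$. If $v<v_\gamma$, the reconstruction problem is solvable for some $\theta>0$ with $d\theta^2<1$. If also $d^{-1/2}\le\pi_2/\pi_1$, the same holds for some $\theta<0$.*

Our main example shows that $v_\gamma$ cannot be increased, whatever the mean.

**Theorem I.3.** *For every $1<\gamma\le2$ and $d>1$ there is an offspring law on $\{1,2,\dots\}$ with mean $d$, satisfying $\mathbf P(K=k)\sim c(\log k)^Lk^{-1-\gamma}$ for some $c,L>0$, for which the Kesten–Stigum bound is tight if and only if $v\ge v_\gamma$. For $v\ge v_\gamma$ there is also non-reconstruction at $d\theta^2=1$.*

Thus the non-tightness theorem of Liu and Ning holds whenever all moments of order below $2$ are finite, and no single moment of order below $2$ suffices.

The last theorem concerns the *Poisson–Pareto* law, which arises from rank-one random graphs with degree exponent $\gamma+2$. Here $K$ is Poisson with random mean $dW$, where $W$ is Pareto with tail index $\gamma$ and mean $1$.

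**Theorem I.4.** *Let $1<\gamma<2$. There are $D,c,C>0$, depending only on $\gamma$, such that the following holds for the Poisson–Pareto law with $d>D$ and for all $v\ge v_\gamma$.*

1. *If $\theta\ge0$ or $\gamma\ge3/2$, there is non-reconstruction whenever $d\theta^2\le1$.*
2. *Let $\gamma<3/2$ and $\varepsilon_d=d^{-(2-\gamma)/(6-4\gamma)}$. If $v\le v_\gamma+c\varepsilon_d$, the problem is solvable for some $\theta<0$ with $d\theta^2<1$. If $v\ge v_\gamma+C\varepsilon_d$, there is non-reconstruction whenever $d\theta^2\le1$.*

The range $v<v_\gamma$ is covered by Theorem I.2. So on these trees the large-degree theorem of Liu and Ning holds with $v_\gamma$ in place of $1/6$. Its threshold $D(v)$ can be chosen independent of $v$ exactly when $\gamma\ge3/2$.

## II. Main ideas of the proof

### II.1. Notations

Let $a=\sqrt{\pi_1/\pi_2}$. Encode a spin as $\xi=a$ in state $2$ and $\xi=-1/a$ in state $1$, so that $\mathbf E\xi=0$ and $\mathbf E\xi^2=1$. A law of $\xi$ with mean $u\in I=[-1/a,a]$ has variance $V(u)=(1+au)(1-u/a)$. Set
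$$X_n=\mathbf E[\xi_\rho\mid\mathbb T,\sigma(n)],\qquad x_n=\mathbf EX_n^2,\quad w_n=\mathbf EX_n^3,\quad z_n=\mathbf EX_n^4 .$$
By the Markov property, $X_n$ is a bounded backward martingale, so $x_n$ and $z_n$ are nonincreasing. The expectation in Definition 1 equals $\mathbf E|X_n|/(2\sqrt v)$. Hence non-reconstruction is equivalent to $x_n\to0$.

We discard the trivial case $\theta=0$ and write
$$\kappa=d\theta^2,\qquad y_n=\theta^2x_n,\qquad \alpha=\gamma-1,\qquad b(s)=\min(s,1).$$
The size-biased variable $\hat K$ is defined by $\mathbf P(\hat K=k)=k\mathbf P(K=k)/d$.

Let $G_s=\mathbf E[\xi\mid\sqrt s\,\xi+Z]$, with $Z$ an independent standard normal variable, and put
$$f(s)=f_v(s)=\mathbf EG_s^2,\qquad r(s)=r_v(s)=f(s)/s-1 .$$
The Gaussian function of [10] is $\pi_2f(s/\pi_2)$.

By the filtering equation, $G_s$ is distributed as the value at time $s$ of the diffusion on $I$ with generator $\mathcal L=\frac12V^2\partial_u^2$, started at $0$. Since $\mathcal L$ preserves polynomials, each derivative of $f$ is bounded. Also $0\le f\le1$, $f'(0)=1$ and $f''(0)=(1-6v)/v$. It follows that $r$ is smooth and Lipschitz, and
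$$r'(0)=\frac{1-6v}{2v},\qquad r(\infty)=-1,\qquad |r(s)|+|sr'(s)|\le Cb(s).\tag{1}$$
The constants here depend only on a lower bound for $v$.

The proofs make precise the approximation $x_{n+1}/x_n\approx\kappa(1+\mathbf E\,r(\hat Ky_n))$. With finite variance, small $y_n$ only sees $r'(0)$, which gives the constant $1/6$. With a heavy tail, vertices with about $1/y_n$ children dominate the correction, and the whole function $r$ matters.

### II.2. Preparations

Write $p=\pi_1$, $h=\log(p/(1-p))$ and $\tau=s/v$. Let $p_\tau$ be the posterior probability of state $1$ in the Gaussian experiment, and let $\nu_\tau=p_\tau(1-p_\tau)$. Then $f(s)=1-\mathbf E\nu_\tau/v$, and $p_\tau$ has generator $\mathcal A=\frac12p^2(1-p)^2\partial_p^2$.

Given the spin, the posterior log-odds $\ell$ has law $N(h\pm\tau/2,\tau)$. Its unconditional density is therefore
$$e^{-\tau/8}\,\frac{\cosh(\ell/2)}{\cosh(h/2)}\,\varphi_\tau(\ell-h),\tag{2}$$
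where $\varphi_\tau$ is the $N(0,\tau)$ density. With $\nu(\ell)=\frac14\operatorname{sech}^2(\ell/2)$, we have $\nu_\tau=\nu(\ell)$ and $v=\nu(h)$.

The first lemma contains the inequality $f(s)<s$ that was checked by computer in [10]. It also gives the count of fixed points in [3, Conjecture 6]. The proof uses a sign-change argument in the style of [7].

**Lemma II.1.** *If $v\ge1/6$, then $r$ is strictly decreasing, and so negative, on $(0,\infty)$. If $v<1/6$, then $r$ first strictly increases and then strictly decreases. In that case it changes sign exactly once, from $+$ to $-$.*

*Proof.* Applying $\mathcal A$ repeatedly gives $f''(s)=v^{-3}F(\tau)$, where
$$F(\tau)=\mathbf E[\nu_\tau^2(1-6\nu_\tau)],\qquad F'(\tau)=\mathbf E[\nu_\tau^2(1-24\nu_\tau+90\nu_\tau^2)].$$
We claim that $F'<0$ at every positive zero of $F$.

Let $\langle\cdot\rangle$ denote integration against the probability measure $2\nu(\ell)\,d\ell$ on $(0,\infty)$. Substituting $e^\ell/(1+e^\ell)$ for $\ell$ shows that $\langle\nu\rangle=1/6$ and $\langle\nu^2\rangle=1/30$. By (2), for any function $g$, the expectation $\mathbf E[\nu_\tau^2g(\nu_\tau)]$ is a fixed positive multiple of $\langle\psi\,g(\nu)\rangle$, where
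$$\psi(\ell)=\frac{\cosh(h\ell/\tau)}{\cosh(\ell/2)}\,e^{-\ell^2/2\tau}.$$
We have
$$\frac{(\log\psi)'(\ell)}{\ell}=\int_{1/2}^{h/\tau}\Big(\frac{\tanh t\ell}{\ell}+t\operatorname{sech}^2t\ell\Big)dt-\frac1\tau .$$
This is negative if $h/\tau\le1/2$, and strictly decreasing in $\ell$ otherwise. So $\psi$ either decreases, or increases and then decreases.

Suppose $F(\tau)=0$ and put $\tilde\psi=\psi-\langle\psi\rangle$. Then $\langle\tilde\psi\rangle=\langle\tilde\psi\nu\rangle=0$. As $\nu$ is strictly monotone, $\tilde\psi$ changes sign at least twice. By the shape of $\psi$, its signs are $-,+,-$, with changes at some $\ell_1<\ell_2$. Hence
$$\langle\tilde\psi\nu^2\rangle=\langle\tilde\psi\,(\nu-\nu(\ell_1))(\nu-\nu(\ell_2))\rangle<0 .$$
Since $\langle1-24\nu+90\nu^2\rangle=0$, the derivative $F'(\tau)$ is a positive multiple of $\langle\tilde\psi\nu^2\rangle$. This proves the claim.

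If $v>1/6$ then $F(0)<0$, and if $v=1/6$ then $F(0)=0>F'(0)$. In both cases the claim gives $f''<0$ on $(0,\infty)$. If $v<1/6$ then $F(0)>0$. Since $f$ is bounded, $f''$ then changes sign exactly once. The lemma follows from $(s^2r')'=sf''$, $r(0)=0$ and $r(\infty)=-1$. ∎

**Lemma II.2.** *For $s>0$ and $0<v<1/4$ we have $\partial_vf_v(s)<0$. Moreover $f_v(s)\to1$ as $v\to0$.*

*Proof.* By (2),
$$1-f(s)=e^{-\tau/8}\cosh(h/2)\,\mathbf E\operatorname{sech}\frac{h+\sqrt\tau Z}{2}\le\frac{e^{-s/8v}}{2\sqrt v},\tag{3}$$
which gives the limit.

Now regard $A=\mathbf E\nu_\tau$, $B=\mathbf E\nu_\tau^2=-\partial_\tau A$ and $E=\mathbf E[\nu_\tau(p_\tau-p)]$ as functions of $(\tau,p)$, and put $m=2p-1$. If $P_1,P_2$ are the conditional densities of the observation, then
$$\frac Av=\int\frac{P_1P_2}{pP_1+(1-p)P_2}.$$
Differentiating in $p$ gives $E=-v^2\partial_p(A/v)=-v\,\partial_pA-mA$. At fixed $s$ we have $d\tau/dp=\tau m/v$, so
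$$\frac{df}{dp}=\frac Q{v^2},\qquad Q=E+\tau mB .$$
We must show that $Q>0$ for $\tau>0$ and $1/2<p<1$.

The operator $\partial_\tau-\mathcal A$ annihilates $A$, $B$ and $\mathbf E[\nu_\tau p_\tau]$. Therefore
$$(\partial_\tau-\mathcal A)Q=v^2\partial_pA+mB-2\tau v^2\partial_pB .$$
Substituting $v\,\partial_pA=\tau mB-mA-Q$ yields
$$(\partial_\tau-\mathcal A+v)Q=m\big[(1+\tau v)B-vA\big]-2\tau v^2\partial_pB .\tag{4}$$

We show that the right side is positive. By symmetry, $|p_\tau-1/2|$ is a continuous strong Markov process, so two copies can be coupled to keep their order. Thus $\partial_pB\le0$ for $p>1/2$.

Next, (2) and Chebyshev's association inequality give
$$\frac BA=\frac{\mathbf E\,\nu(h+\sqrt\tau Z)^{3/2}}{\mathbf E\,\nu(h+\sqrt\tau Z)^{1/2}}>\mathbf E\,\nu(h+\sqrt\tau Z)=:R(\tau,h).$$
The bracket in (4) is therefore positive once we prove, for all real $h$, that
$$R\ge R_0:=\frac1{\tau+2+2\cosh h}=\frac v{1+\tau v}.$$

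First let $\tau\ge2+2\cosh h$, so that $\tau\ge4+h^2$. The function $\nu$ is the logistic density, whose variance is $\pi^2/3<3.3$. Jensen's inequality applied to $R=\int\varphi_\tau(h-\ell)\nu(\ell)\,d\ell$ gives
$$\frac R{R_0}\ge\frac{\tau+4+h^2}{\sqrt{2\pi\tau}}\,e^{-(h^2+3.3)/2\tau}\ge\frac{\tau+4}{\sqrt{2\pi\tau}}\,e^{-3.3/8}\ge\frac{4\cdot0.66}{2.51}>1 .$$
In the second step we used that the preceding expression increases with $h^2\in[0,\tau-4]$.

In the remaining region $\tau<2+2\cosh h$ we have $\tau v<1$, and so
$$\big(\partial_\tau-\tfrac12\partial_h^2\big)R_0=R_0^2(\cosh h-1)\Big(1-\frac2{1+\tau v}\Big)\le0 .$$
The function $R$ solves the heat equation. Also $R-R_0$ vanishes at $\tau=0$ and as $|h|\to\infty$, and it is nonnegative on the first region. The maximum principle gives $R\ge R_0$ everywhere.

Finally, $Q$ is continuous on $[0,\tau_0]\times[1/2,1]$ for each $\tau_0$, and it vanishes when $\tau=0$, $p=1/2$ or $p=1$. If $Q\le0$ at any other point, then $Q$ attains a nonpositive minimum at a point with $\tau>0$ and $1/2<p<1$. There the left side of (4) is nonpositive, a contradiction. ∎

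**Lemma II.3.** *Put $\omega(s)=\mathbf E[G_sV(G_s)^2]$. Then $|\omega(s)|\le Cb(s)$ and $|\mathbf EG_s^3|+\mathbf EG_s^4\le Cb(s)^2$. If $v<1/4$ and $s>0$, then $\omega(s)>0$ and $\mathbf EG_s^3>0$.*

*Proof.* Since $\mathbf EG_s=0$, every polynomial $g$ satisfies $\mathbf Eg(G_s)=g(0)+O(f(s))$. Applying this to $uV^2$, $\mathcal Lu^3$ and $\mathcal Lu^4$ gives the upper bounds.

We have $G_s=(p-p_\tau)/\sqrt v$. By (2) with $\ell=h-t$, the quantities $\omega(s)$ and $\mathbf EG_s^3$ are positive multiples of
$$\int\sinh\tfrac t2\,\operatorname{sech}^4\tfrac{h-t}2\,\varphi_\tau(t)\,dt\qquad\text{and}\qquad\int\sinh^3\tfrac t2\,\operatorname{sech}^2\tfrac{h-t}2\,\varphi_\tau(t)\,dt .$$
Pairing $t$ with $-t$ shows that both are positive when $h>0$. ∎

### II.3. The critical curve

For $1<\gamma<2$ define
$$\mathcal M(\gamma,v)=\int_0^\infty r_v(s)\,s^{-\gamma}\,ds .$$

*Proof of Proposition I.1.* Insert $\operatorname{sech}(\ell/2)=\int_{\mathbb R}\cos(k\ell)\operatorname{sech}(\pi k)\,dk$ in (3). With $\lambda_k=(1+4k^2)/8v$, and using $f(0)=0$ and $f'(0)=1$, we obtain
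$$f(s)-s=-\cosh\frac h2\int_{\mathbb R}\frac{\cos kh}{\cosh\pi k}\,\big(e^{-s\lambda_k}-1+s\lambda_k\big)\,dk .$$
Integration against $s^{-1-\gamma}$ gives
$$\mathcal M(\gamma,v)=-\frac{\Gamma(-\gamma)\cosh(h/2)}{(8v)^\gamma}\int_{\mathbb R}(1+4k^2)^\gamma\frac{\cos kh}{\cosh\pi k}\,dk .\tag{5}$$
So the equation in the proposition is $\mathcal M(\gamma,v)=0$.

By Lemma II.2, the continuous function $\mathcal M(\gamma,\cdot)$ is strictly decreasing. By monotone convergence, its limit as $v\to0$ is $\int_0^\infty(1-s)s^{-1-\gamma}ds=+\infty$. By Lemma II.1, it is negative at $1/6$. It therefore has a unique zero $v_\gamma$, and $v_\gamma<1/6$.

Now fix $v<1/6$, and let $s_0$ be the point where $r_v$ changes sign. The function
$$\gamma\mapsto s_0^\gamma\mathcal M(\gamma,v)=\int_0^\infty r_v(s)(s/s_0)^{-\gamma}ds$$
is continuous and strictly increasing. By (1), it tends to $-\infty$ as $\gamma\downarrow1$ and to $+\infty$ as $\gamma\uparrow2$. Hence $v=v_\gamma$ for exactly one $\gamma$, and $v_{\gamma'}>v$ for $\gamma'>\gamma$. An increasing bijection between intervals is a homeomorphism. ∎

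Let $H$ satisfy $\mathbf P(H>t)=t^{-\alpha}$ for $t\ge1$. Then
$$\mathbf E\,g(sH)=\alpha s^\alpha\int_s^\infty g(t)\,t^{-\gamma}\,dt .\tag{6}$$
The next lemma turns the single condition $v\ge v_\gamma$ into an inequality at every scale.

**Lemma II.4.** *Let $1<\gamma\le2$ and $v\ge v_\gamma$. With constants depending only on $\gamma$,*
$$\mathbf E\,r_v(sH)\le-c\,b(s)\qquad(s>0).\tag{7}$$
*If $\gamma<2$, then moreover*
$$-\mathbf E\,r_v(sH)\asymp(v-v_\gamma)s^\alpha+s\qquad(0<s\le1).\tag{8}$$

*Proof.* For (7) we may take $v=v_\gamma$, by Lemma II.2. Let $J(s)=\int_s^\infty r(t)t^{-\gamma}dt$.

If $\gamma=2$, then $r<0$. So $J<0$ everywhere and $J(s)\le J(1)$ for $s\le1$. If $\gamma<2$, then $J(0)=J(\infty)=0$, and by Lemma II.1 the function $J$ first decreases and then increases. So again $J<0$, and (1) gives $J(s)\sim-cs^{2-\gamma}$ as $s\to0$.

In both cases $\alpha s^\alpha J(s)$ is continuous and negative, is at most $-cs$ near $0$, and tends to $-1$ at infinity. This proves (7).

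For $s\le1$, Lemma II.2 gives
$$\mathbf E\,r_v(sH)-\mathbf E\,r_{v_\gamma}(sH)\le\alpha s^\alpha\int_1^2(r_v-r_{v_\gamma})\,t^{-\gamma}dt\le-c(v-v_\gamma)s^\alpha,$$
because the integral decreases in $v$ and has a negative derivative at $v_\gamma$. Together with (7), this is the lower bound in (8).

For the upper bound, (1) and (6) give $\mathbf E\,r_v(sH)=\alpha s^\alpha\mathcal M(\gamma,v)+O(s)$, and (5) gives $|\mathcal M(\gamma,v)|\le C(v-v_\gamma)$. ∎

## III. Moment recursion

In this section, constants depend only on a lower bound for $v$ and on the polynomial $g$ where one appears.

### III.1. Distributional recursion

Consider an observation of $\xi$ with posterior mean $Y\in I$. Its likelihood given $\xi$, relative to its unconditional law, is $1+\xi Y$. If the prior mean is changed to $u$, Bayes' rule shows that the new posterior mean is described by the Markov operator
$$Tg(u)=\mathbf E\Big[(1+uY)\,g\Big(u+\frac{V(u)Y}{1+uY}\Big)\Big].$$
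Combining conditionally independent observations composes their operators. The order of the observations is irrelevant, so all such operators commute. They include the Gaussian semigroup $S_s=e^{s\mathcal L}$.

The subtree of one child of the root, observed at depth $n+1$, gives a variable $Y$ distributed as $\theta X_n$. With $T_n$ the corresponding operator,
$$\mathbf E\,g(X_{n+1})=\mathbf E\big[T_n^Kg(0)\big].\tag{9}$$

Write $y=\mathbf EY^2>0$, $m_j=\mathbf EY^j$ and $\eta=(|m_3|+m_4)/y$. By the Cauchy–Schwarz inequality and $|Y|\le a$,
$$y\le\eta\le C\sqrt{m_4/y}\le C.$$

**Lemma III.1.** *For a polynomial $g$, let $e_g=Tg-g-y\mathcal Lg$. Then $|e_g|\le C\eta y$ on $I$. Every mean-zero variable $U\in I$ satisfies*
$$\mathbf E\,e_g(U)=e_g(0)+O(\eta y\,\mathbf EU^2).$$
*For $g=u^2$ we have $e_g(u)=-m_3uV(u)^2+O(m_4u^2)$.*

*Proof.* Taylor's formula gives
$$Tg-g=\sum_{j\ge2}\frac{g^{(j)}(u)}{j!}\,V(u)^j\,\mathbf E\frac{Y^j}{(1+uY)^{j-1}} .$$
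For $j=2$ and $j=3$ use the identities
$$\frac{Y^2}{1+uY}=Y^2-uY^3+\frac{u^2Y^4}{1+uY},\qquad\frac{Y^3}{(1+uY)^2}=Y^3-\frac{u(2+uY)Y^4}{(1+uY)^2}.$$
Note that $1+uY\ge\min(1+au,1-u/a)\ge V(u)/(1+a^2)$. Hence
$$e_g(u)=m_3q(u)+\mathbf E[Y^4\tilde q(u,Y)],$$
where $q$ is a polynomial and $\tilde q$ is a bounded rational function whose denominator is a power of $1+uY$. This proves the first and last assertions.

For $|u|\le1/(2a)$ we have $1+uY\ge1/2$, so $|e_g'|+|e_g''|\le C\eta y$ there. Together with the bound on $|e_g|$, this gives $e_g(u)=e_g(0)+e_g'(0)u+O(\eta yu^2)$ on all of $I$. Now take expectations. ∎

### III.2. Main expansion of $x_{n+1}$

**Lemma III.2.** *(a) Let $U$ be the posterior mean given $k\ge1$ conditionally independent copies of the observation, and let $t=ky$. Then*
$$\frac{\mathbf EU^2}t=1+r(t)-r'(0)y+O(\eta\,b(t)),\qquad\mathbf EU^4\le km_4+Cb(t)^2 .$$

*(b) Suppose instead that the number of copies is Poisson with mean $t/y$. Then*
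$$\mathbf EU^2=f(t)+O(\eta\,t\,b(t)),\qquad \mathbf EU^j=\frac{tm_j}y+\mathbf EG_t^j+O(\eta\,t\,b(t))\quad(j=3,4).\tag{10}$$
*Moreover,*
$$\frac{\mathbf EU^2}t=1+r(t)-\frac{m_3}y\Big(\omega(t)+O\big(b(\eta t)\big)\Big)+O\Big(\frac{m_4}y\,b(t)\Big).\tag{11}$$

*Proof.* We use Lindeberg's replacement method. Because the operators commute, each difference can be applied directly to the polynomial $g$.

(a) We have
$$T^k-S_y^k=\sum_{i=0}^{k-1}T^iS_y^{k-1-i}(T-S_y),\qquad(T-S_y)g=e_g-\tfrac12y^2\mathcal L^2g+O(y^3).$$
Evaluated at $0$, each $T^iS_y^{k-1-i}$ is the expectation over a mean-zero posterior mean $U'$. Since $Tu^2$ and $S_yu^2$ are at most $u^2+Cy$, and $\mathbf EU'^2\le1$, we get $\mathbf EU'^2\le Cb(t)$. By Lemma III.1 and $y\le\min(\eta,b(t))$,
$$\mathbf Eg(U)=\mathbf Eg(G_t)+ke_g(0)-\tfrac12ky^2\mathcal L^2g(0)+O(\eta\,t\,b(t)).$$
For $g=u^2$ we have $e_g(0)=0$ and $\mathcal L^2g(0)=2r'(0)$. For $g=u^4$ we have $e_g(0)=m_4$. The fourth-moment bound then follows from Lemma II.3 if $t\le1$, and it is trivial if $t>1$.

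(b) Put $\Pi_t=\exp(t(T-1)/y)$. Differentiating $\Pi_{t'}S_{t-t'}g$ in $t'$ gives
$$\Pi_tg-S_tg=\frac1y\int_0^t\Pi_{t'}S_{t-t'}\,e_g\,dt' .\tag{12}$$
The argument for (a) now gives (10).

Formula (12) also gives $\|\Pi_{t'}g-S_{t'}g\|_\infty\le Cb(\eta t)$ for $t'\le t$. Taking $g=uV^2$, we obtain
$$\Pi_{t'}S_{t-t'}(uV^2)(0)=\omega(t)+O(b(\eta t)).$$
Insert this and the last assertion of Lemma III.1 into (12) with $g=u^2$. The result is (11). ∎

Define
$$\Psi(y)=\mathbf E\,r(\hat Ky)-r'(0)y,\qquad\Lambda(y)=\mathbf E\,b(\hat Ky),\qquad\beta(t)=\min(t,1/t)\le b(t).$$
These functions do not depend on $\theta$. For $y\le1$ we have $y\le\Lambda(y)$ and $|\Psi(y)|\le C\Lambda(y)$. Also $\Lambda(y)\to0$ as $y\to0$.

Averaging Lemma III.2(a) over $K$ in (9) gives, for every offspring law,
$$\frac{x_{n+1}}{\kappa x_n}=1+\Psi(y_n)+O\Big(\sqrt{z_n/x_n}\;\Lambda(y_n)\Big),\tag{13}$$
$$z_{n+1}\le\kappa\theta^2z_n+C\kappa x_n\,\mathbf E\,\beta(\hat Ky_n).\tag{14}$$
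In particular, $x_n\to0$ implies $x_{n+1}/x_n\to\kappa$. So the problem is solvable for $\kappa>1$, even when the variance is infinite.

## IV. Sufficient condition for non-tightness

In this section, constants may depend on $v$ and on the offspring law.

### IV.1. Estimates of the main term and the remainder

Without regular variation, $\Psi$ may oscillate. We only need it to be positive along a sequence of scales, in the spirit of Pólya peaks.

**Lemma IV.1.** *Under the assumptions of Theorem I.2, $\limsup_{y\downarrow0}\Psi(y)/\Lambda(y)>0$.*

*Proof.* Since $v<1/6$, we have $r'(0)>0$. If $\mathbf E\hat K<\infty$, dominated convergence gives $\Lambda(y)/y\to\mathbf E\hat K$ and $\Psi(y)/y\to r'(0)(\mathbf E\hat K-1)>0$.

Now let $\mathbf E\hat K=\infty$, so that $y=o(\Lambda(y))$. It suffices to find $\varepsilon>0$ such that $g=r-\varepsilon b$ satisfies $\mathbf Eg(\hat Ky)>0$ for arbitrarily small $y$. Since $v_\gamma$ increases with $\gamma$, we may take $\gamma$ to be the largest number in $(1,2]$ for which the moment assumption holds.

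We construct weights $\phi\ge0$ along which
$$\int_0^\infty\mathbf Eg(\hat Ky)\,\phi(y)\,\frac{dy}y\to+\infty,\tag{15}$$
while $\int_{y'}^\infty\phi(y)\,dy/y$ stays bounded for each $y'>0$. As $g$ is bounded, this proves the lemma.

If $\gamma=2$, take $\varepsilon<r'(0)$ and $\phi(y)=y^{-\alpha'}$ with $\alpha'\uparrow1$. The integral in (15) equals $\mathbf E\hat K^{\alpha'}\int_0^\infty g(t)t^{-1-\alpha'}dt$, which tends to $+\infty$.

If $\gamma<2$, then $\mathcal M(\gamma,v)>0$. Choose $\varepsilon$ so that $\int_0^\infty g(t)t^{-\gamma}dt>0$. For small $\chi,\delta>0$ put
$$\phi(y)=y^{-\alpha}\min(y^{-\chi},\,\delta^{-2\chi}y^{\chi}).$$
The ratio $\phi(t/k)/\phi(1/k)$ lies between $t^{-\alpha}e^{-\chi|\log t|}$ and $t^{-\alpha}e^{\chi|\log t|}$. By dominated convergence we can fix $\chi$ so small that, for all $k$ and $\delta$,
$$\int_0^\infty g(ky)\phi(y)\frac{dy}y\ge c\,\phi(1/k),\qquad\int_0^\infty|g(ky)|\phi(y)\frac{dy}y\le C\phi(1/k).$$
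Since $\mathbf E\phi(1/\hat K)\le\delta^{-2\chi}\mathbf E\hat K^{\alpha-\chi}<\infty$, Fubini's theorem applies. So the integral in (15) is at least $c\,\mathbf E\phi(1/\hat K)$. As $\delta\downarrow0$ this increases to $c\,\mathbf E\hat K^{\alpha+\chi}$, which is infinite by the maximality of $\gamma$. Finally, $\phi(y)\le y^{-\alpha-\chi}$ gives the required bound away from $0$. ∎

The next lemma plays the role of the concentration analysis in [10, 16].

**Lemma IV.2.** *There is $c_0\in(0,1)$ such that $x_{n+1}\ge c_0x_n$ whenever $1/2\le\kappa\le1$. For each $\varepsilon>0$ there is $\delta>0$, independent of $n$ and of such $\theta$, for which $x_n\le\delta$ implies $z_n/x_n\le\varepsilon$.*

*Proof.* Observing only the first subtree gives $x_{n+1}\ge\mathbf P(K\ge1)\theta^2x_n$, and $\theta^2\ge1/(2d)$. This proves the first assertion.

When $x_j$ is small, (13) and (14) give
$$\frac{z_{j+1}}{x_{j+1}}\le\frac{d^{-1}z_j/x_j+C\Lambda(x_j)}{1-C\Lambda(x_j)} .$$
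Choose $N$ with $a^2d^{-N}<\varepsilon$. If $x_n\le\delta<c_0^N$, then $n>N$, and $x_j\le c_0^{-N}\delta$ for $n-N\le j\le n$. Iterate the inequality $N$ times, starting from $z_{n-N}/x_{n-N}\le a^2$. The resulting bound tends to $a^2d^{-N}$ as $\delta\to0$. ∎

### IV.2. Proof of Theorem I.2

By Lemma IV.1, there are $\varepsilon>0$ and arbitrarily small $y_*$ with $\Psi(y_*)\ge4\varepsilon\Lambda(y_*)$. By (1), $|y\Psi'(y)|\le C\Lambda(y)$ for $y\le1$. So there is $\lambda\in(1,2)$, independent of $y_*$, such that $\Psi\ge2\varepsilon\Lambda(y_*)$ on $[y_*,\lambda y_*]$.

For small $y_*$ and all $\kappa\in[1/2,1]$, formula (13) and Lemma IV.2 now give
$$x_{n+1}\ge\kappa\big(1+\varepsilon\Lambda(y_*)\big)x_n\qquad\text{whenever }y_n\in[y_*,\lambda y_*].$$
Choose $\theta$, of either permitted sign, with $(1+\varepsilon\Lambda(y_*))^{-1}<\kappa<1$. Since $x_n$ is nonincreasing, $y_n$ never lies in $[y_*,\lambda y_*]$.

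Nor can $y_n$ jump over this interval. If $y_{n+1}<y_*$, then $y_n<y_*/c_0$. For small $y_*$, formula (13) then gives
$$y_{n+1}/y_n\ge\kappa\big(1-C\Lambda(y_*/c_0)\big)>1/\lambda,$$
so $y_n<\lambda y_*$.

For small $y_*$ we also have $y_0=\theta^2>\lambda y_*$. Hence $y_n>\lambda y_*$ for all $n$, and the problem is solvable. ∎

## V. Trees with a prescribed critical asymmetry

### V.1. The construction

We make $\hat K$ essentially a product of many Pareto variables. One factor supplies inequality (7). The others spread $\log\hat K$ over a long range, which by (14) makes the Gaussian approximation accurate even though $d$ is not large.

Let $H_1,H_2,\dots$ be independent copies of $H$. For a large integer $L$ put
$$N'=H_1\cdots H_L,\qquad N=N'H_{L+1},\qquad\lambda=\frac{d-1}{1-\mathbf E[1/\lceil N\rceil]} .$$
Define
$$\mathbf P(K=k)=\frac\lambda k\,\mathbf P(\lceil N\rceil=k)\qquad(k\ge2),$$
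and place the remaining mass at $1$.

Since $\mathbf E[1/H]=\alpha/\gamma\le1/2$, we have $\mathbf P(K\ge2)\le d\,2^{-L}$. So this is a probability law for large $L$, and the choice of $\lambda$ makes its mean $d$. The variable $\hat K$ is distributed as $\lceil N\rceil$ with probability $\lambda/d\ge1-1/d$, and equals $1$ otherwise.

The variable $\log N$ has the Gamma law with shape $L+1$ and rate $\alpha$. So $N$ has density proportional to $(\log t)^Lt^{-\gamma}$ on $t>1$, and $\mathbf P(K=k)\sim c(\log k)^Lk^{-1-\gamma}$.

### V.2. Proof of Theorem I.3

All moments of order below $\gamma$ are finite, so Theorem I.2 covers $v<v_\gamma$. Let $v\ge v_\gamma$ and $\kappa\le1$. The constants below depend only on $\gamma$ and $d$.

Suppose that $x=\lim x_n>0$. Put
$$z=\lim z_n,\qquad y=\theta^2x,\qquad\mu=\mathbf E\,b(N'y)\ge y>0 .$$
Letting $n\to\infty$ in (13) and (14), and using $\kappa\theta^2\le1/d$, we get
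$$0\le\Psi(y)+C\sqrt{z/x}\;\Lambda(y),\qquad z/x\le C\,\mathbf E\,\beta(\hat Ky).\tag{16}$$
We compare each term with $\mu$.

First, conditioning on whether $K=1$ gives $x\le\theta^2x+\mathbf P(K\ge2)$. Hence $y\le x\le C2^{-L}$, and
$$\mu/y=\mathbf E\min(N',1/y)\ge\mathbf E\min(N',2^L/C)\longrightarrow\infty\qquad(L\to\infty).\tag{17}$$

Second, each $g\in\{r,b,\beta\}$ is Lipschitz and vanishes at $0$. Therefore
$$\mathbf Eg(\hat Ky)=(\lambda/d)\,\mathbf Eg(Ny)+O(y).$$
Applying (7) conditionally on $N'$ gives $\mathbf E\,r(Ny)\le-c\mu$. Thus
$$\Psi(y)\le-c\mu+Cy .$$

Third, the density of $\log N$ at $t$ is $\alpha t/L$ times that of $\log N'$. The fifth moment of $\alpha\log N'$ is $L(L+1)\cdots(L+4)\le(5L)^5$. By Hölder's inequality and $b\le1$,
$$\mathbf E\,b(Ny)=\mathbf E\Big[\frac{\alpha\log N'}L\,b(N'y)\Big]\le5\mu^{4/5}.$$
So $\Lambda(y)\le C\mu^{4/5}$.

Fourth, by Stirling's formula the density of $\log N$ is at most $L^{-1/2}$. Since $\int_0^\infty\beta(t)\,dt/t=2$, we get $\mathbf E\beta(Ny)\le2L^{-1/2}$. Using $\beta\le b$ as well, (16) gives
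$$z/x\le C\min(\mu^{4/5},L^{-1/2})\le C\mu^{2/5}L^{-1/4}.$$

The first inequality in (16) now becomes
$$0\le\mu\big(-c+Cy/\mu+CL^{-1/8}\big).$$
By (17), this is false once $L$ exceeds a constant depending only on $\gamma$ and $d$. For such $L$ we conclude that $x=0$. ∎

## VI. High degree discussion

Here $K$ is Poisson–Pareto, $1<\gamma<2$, $v\ge v_\gamma$ and $\kappa\le1$. Constants depend only on $\gamma$. We take $d$ large in terms of $\gamma$, so that $|\theta|\le d^{-1/2}$ is small.

### VI.1. Gaussian approximation and its first correction

The Pareto variable $W$ has left endpoint $\alpha/\gamma$, and its size-biased version is $(\alpha/\gamma)H$. Given $W$, Lemma III.2(b) applies to $X_{n+1}$ with $t=W\kappa x_n$ and $\eta\le C|\theta|$. Put $s_n=(\alpha/\gamma)\kappa x_n\le1$. Then
$$\mathbf E[t\,g(t)]=\kappa x_n\,\mathbf E\,g(s_nH)\tag{18}$$
for bounded $g$, and (6) gives $\mathbf E\,b(sH)\le Cs^\alpha$. So (10) yields
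$$\frac{x_{n+1}}{\kappa x_n}=1+\mathbf E\,r(s_nH)+O(|\theta|s_n^\alpha).\tag{19}$$

This settles two cases. If $v\ge1/6$, then by (8) the right side of (19) is at most $1-cs_n^\alpha$, so $x_n\to0$. Next, $1+\mathbf E\,r(sH)=\mathbf E[f(sH)/(sH)]\asymp1$ for $s\le1$, so $x_{n+1}\asymp\kappa x_n$. Hence $x_n\to0$ if $\kappa$ is below some constant $\kappa_0\le1/2$.

In the remaining case $v\le1/6$ and $\kappa\ge\kappa_0$, we have
$$c_0x_n\le x_{n+1}\le x_n,\qquad s_n\asymp x_n,\tag{20}$$
with $c_0>0$ depending only on $\gamma$.

**Lemma VI.1.** *Let $v_\gamma\le v\le1/6$, $\kappa_0\le\kappa\le1$, and let $d$ be large. For every $n\ge1$ there are $\zeta_n,\zeta_n'\in[c,C]$ such that*
$$\frac{x_{n+1}}{\kappa x_n}=1-\zeta_n\big((v-v_\gamma)s_n^\alpha+s_n\big)-\zeta_n'\,\theta\,s_n^{2\alpha}.\tag{21}$$

*Proof.* By Lemma II.3 and continuity, $\omega(t)$ and $\mathbf EG_t^3/t$ are positive, are at most $Cb(t)$, and are bounded below for $(t,v)\in[1,2]\times[v_\gamma,1/6]$. By (6), the expectation of each at $t=sH$ is of order $s^\alpha$ for $s\le1$.

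From (10), (18) and (20) it follows that, for large $d$,
$$cx_n^\gamma\le w_{n+1}-\kappa\theta w_n\le Cx_n^\gamma,\qquad z_{n+1}\le\theta^2z_n+Cx_n^\gamma .$$
So $q_n=(|w_n|+z_n)/x_n^\gamma$ satisfies $q_0\le C$ and $q_{n+1}\le C|\theta|q_n+C$. It is therefore bounded uniformly in $n$ and in large $d$. Putting this bound back into the first inequality gives
$$w_n\asymp x_n^\gamma,\qquad z_n\le Cx_n^\gamma\qquad(n\ge1).$$

Now average (11) using (18). Here $m_3/y=\theta w_n/x_n$ and $m_4/y=\theta^2z_n/x_n$, so
$$\frac{x_{n+1}}{\kappa x_n}=1+\mathbf E\,r(s_nH)-\theta\frac{w_n}{x_n}\Big(\mathbf E\,\omega(s_nH)+O(|\theta|^\alpha s_n^\alpha)\Big)+O(\theta^2s_n^{2\alpha}).$$
Both $w_n/x_n$ and $\mathbf E\,\omega(s_nH)$ are positive and of order $s_n^\alpha$. For large $d$ their product absorbs both errors, and (8) gives (21). ∎

### VI.2. Proof of Theorem I.4

Only the case of Lemma VI.1 remains. If $\theta>0$, the last term of (21) is negative. If $\gamma\ge3/2$, then $2\alpha\ge1$ and that term is at most $Cd^{-1/2}s_n$. In either case $x_{n+1}\le(1-cs_n)x_n$ for $n\ge1$, so $x_n\to0$. This proves part 1.

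Let $\alpha<1/2$ and $\theta<0$. Put $\delta=d^{-1/(2-4\alpha)}$, so that $\delta^{1-2\alpha}=d^{-1/2}$ and $\delta^{1-\alpha}=\varepsilon_d$. Writing $s_n=\delta u_n$ and $v-v_\gamma=\lambda\varepsilon_d$ turns (21) into
$$\frac{x_{n+1}}{\kappa x_n}=1+\delta\Big[\zeta_n'\sqrt\kappa\,u_n^{2\alpha}-\zeta_n\big(\lambda u_n^\alpha+u_n\big)\Big].$$
Note that $\alpha<2\alpha<1$. If $\lambda$ exceeds a large constant, the bracket is at most $-cu_n$ for every value of $u_n$. Then $x_n\to0$ as before.

For the other direction, choose a small constant $u_*>0$ and then a small constant $\lambda_*>0$. This can be done so that the bracket is at least a constant $c_1>0$ whenever
$$u_n\in[c_0u_*,u_*],\qquad 0\le\lambda\le\lambda_*,\qquad\kappa\ge1/2 .$$
For large $d$ we have $v_\gamma+\lambda_*\varepsilon_d\le1/6$, $d^{-1/2}\le\pi_2/\pi_1$ and $u_1>u_*$. Take $\theta<0$ with $(1+c_1\delta)^{-1}<\kappa<1$.

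If $x_n\to0$, then by (20) some $n\ge1$ has $u_n\in[c_0u_*,u_*]$. For that $n$ we get $x_{n+1}>x_n$, which is impossible. So the problem is solvable, and part 2 is proved. ∎

## VII. Conclusion

The constant $1/6$ of Liu and Ning is the endpoint of the curve $v_\gamma$. Among offspring laws with a given mean and all moments of order below $\gamma$, the range $v<v_\gamma$ is exactly the range in which the Kesten–Stigum bound always fails. On Poisson–Pareto trees of large mean the same curve decides tightness, except for antiferromagnetic channels with $\gamma<3/2$, where the skewness of the posterior widens the non-tight range.

The tightness results concern the laws of Section V and Poisson–Pareto laws of large mean. We have not treated Poisson–Pareto trees of small mean, and we make no claim about tightness on regular trees of small degree.
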